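# Convergence of Extended Baum-Welch Growth Transformations without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanevsky, Nahamoo, Sainath and Ramabhadran showed that, for a continuously differentiable objective, the constant in the discrete Extended Baum-Welch (EBW) recursion can be chosen so that the objective grows and the limit points are fixed points. We extend this theorem to locally Lipschitz objectives that satisfy a one-sided semismoothness inequality outside a set of zero length. Each step uses one generalized gradient and strictly increases the objective, and every limit point in the domain is critical in Clarke's sense. For semismooth objectives a bisection finds the constant. The same results hold for Gaussian EBW. For concave or definable objectives that are Lipschitz near the whole simplex, positive discrete EBW sequences converge to a Karush-Kuhn-Tucker (KKT) point. The definable case needs a step bound that depends on the objective.

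**Index Terms:** EBW, convergence, LSAF, growth transformation, semismooth function

## 1. Introduction

The EBW recursion was introduced for rational functions of discrete distributions [2] and later extended to Gaussian models [3]. Kanevsky, Nahamoo, Sainath and Ramabhadran [1] placed the discrete recursion in the Line Search A-Function (LSAF) framework. Their Theorem 1 gives, for a $C^1$ objective, an EBW transformation that preserves the domain, increases the objective, and has only fixed points as limit points. Their Corollary 1 permits finitely many singular points, but allows the iterates to accumulate at them without reaching a critical point.

Related work on smooth objectives includes Armijo rules for updates of this type [4] and convergence of the whole sequence for entropic methods under subanalyticity assumptions [5], [6]. These results do not cover kinks, which appear when a sum over paths is replaced by a maximum or when a hinge or $\ell_1$ loss is used.

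At a kink, a monotone gradient method can stall at a noncritical point, both with exact line search [7] and with Armijo-Wolfe steps [8]. The standard remedies have a price.

- Bundle, sampling and conjugate subgradient methods combine gradients from several points [7], [9], [10], [11]. Their steps are not EBW steps.
- Subgradient methods with prescribed steps give up monotonicity. Their convergence theory uses a Sard-type condition or definability [12], [13], [14].
- Line searches along one subgradient are available for upper-$C^2$ minimization [15]. For maximization, that class excludes concave kinks such as $-|x|$.

In this paper we keep both the EBW update and strict growth. The constant $D$ is chosen so that a short step is accepted only if its gain is *small*. We prove the following.

1. The three conclusions of Theorem 1 of [1] hold for a locally Lipschitz objective that satisfies inequality (2) below outside a set of zero length. Limit points are taken in the domain, and criticality is in Clarke's sense (Theorem 1). In particular, the exceptional alternative in Corollary 1 of [1] disappears if the objective is Lipschitz near its singular points. No Sard or Łojasiewicz condition is assumed.
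2. If (2) holds everywhere, an explicit line search gives such a transformation (Theorem 2).
3. For concave or definable objectives that are Lipschitz near the whole simplex, positive sequences converge to a KKT point. The definable case uses a step bound that depends on the objective (Corollary 2).

Section 2 describes the steps and Section 3 specializes them to discrete EBW. Section 4 outlines the proof. Section 5 treats fractional norms, and Section 6 shows that the Armijo rule fails. Section 7 concludes. Full statements and proofs are in the Appendix.

## 2. LSAF steps for Lipschitz functions

### 2.1. Definition

Let $U\subset\mathbb R^n$ be open and let $f:U\to\mathbb R$ be locally Lipschitz. We write $\partial f(x)$ for Clarke's generalized gradient [16]. This set is nonempty, compact and convex, and it equals $\{\nabla f(x)\}$ if $f$ is $C^1$ near $x$. The map $\partial f$ is locally bounded and has closed graph. We often use the following consequence.

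**(A)** Convex combinations of generalized gradients taken within distance $\rho$ of $p$ lie within $o(1)$ of $\partial f(p)$ as $\rho\to0$.

Let $X$ be a relatively closed subset of $U$. Let $G(x)$ be a symmetric positive semidefinite matrix depending continuously on $x\in X$. A *step* is

$$x^+=x+t\,G(x)a,\qquad a\in\partial f(x),\quad t>0. \tag{1}$$

If $G(x)$ is invertible and $a=\nabla f(x)$, this is the LSAF step for the A-function $y\mapsto\langle a,y-x\rangle-\frac12\langle y-x,G(x)^{-1}(y-x)\rangle$.

A point $x\in X$ is *critical* if $G(x)a=0$ for some $a\in\partial f(x)$. The set $F$ of critical points is closed in $X$. All our sequences become constant if they reach $F$.

A *cap* is a function $c:X\setminus F\to(0,1]$ with two properties:

- it is bounded away from zero near each point of $X\setminus F$;
- the step (1) stays in $X$ for all $a\in\partial f(x)$ and $t\le c(x)$.

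We assume throughout that a cap exists. Caps for EBW are given below.

We call $f$ *one-sidedly semismooth* at $p\in X$ if

$$\langle a,p-x\rangle\le f(p)-f(x)+o(|x-p|) \tag{2}$$

as $x\to p$ in $X$, uniformly in $a\in\partial f(x)$. Let $P$ be the set of points of $X$ where (2) fails. *Zero length* means zero one-dimensional Hausdorff measure.

A function that is semismooth in the sense of Mifflin [17] satisfies (2) with equality [18]; see also [19]. Thus $P$ is empty for $C^1$, convex and concave functions, and for their finite sums, maxima, minima and compositions [17]. It is also empty for locally Lipschitz functions definable in an o-minimal expansion of the real field [20], such as semialgebraic functions. On the other hand, $|x|\sin\log|x|$ is Lipschitz and is smooth off the origin, but violates (2) at the origin.

### 2.2. Gaussian example

Parametrize a Gaussian by $x=(\mu,\mu^2+\sigma^2)$, and let $X=U=\{x:x_2>x_1^2\}$. Let $\xi_j(x)$ be its density at an observation $y_j$. Take $f=W(\log\xi_1,\dots,\log\xi_N)$ with $W$ locally Lipschitz. By the chain rule [16], each $a\in\partial f(x)$ has the form $\sum_jw_j\nabla\log\xi_j(x)$ with $w\in\partial W$.

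Let $G(x)$ be the covariance matrix of $(Y,Y^2)$ under this Gaussian. Then $G(x)\nabla\log\xi_j(x)=(y_j,y_j^2)-x$, and (1) becomes

$$x^+=\frac{\sum_jw_j\,(y_j,y_j^2)+Dx}{\sum_jw_j+D},\qquad D=\frac1t-\sum_jw_j .$$

This is the Gaussian EBW update. One cap is

$$c(x)=\frac{\min\{1,\operatorname{dist}(x,\mathbb R^2\setminus U)\}}{2+2\max_{a\in\partial f(x)}|G(x)a|}.$$

## 3. Discrete EBW

Let $S=\{\beta\in\mathbb R^n:\beta_i\ge0,\ \sum_i\beta_i=1\}$ and $X=S\cap U$. Points of $S\setminus X$ may be poles of $f$. Put $G(\beta)=\operatorname{diag}(\beta)-\beta\beta^{T}$ and $\bar a=\langle a,\beta\rangle$. Then (1) is the EBW recursion

$$\beta_i^+=\beta_i\bigl(1+t(a_i-\bar a)\bigr)=\frac{a_i\beta_i+D\beta_i}{\sum_ja_j\beta_j+D},\qquad D=\frac1t-\bar a. \tag{3}$$

Choosing $t$ is therefore the same as choosing $D$. We write

$$V(\beta,a)=\langle a,G(\beta)a\rangle=\sum_i\beta_i(a_i-\bar a)^2 .$$

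A point $\beta$ is critical if, for some $a\in\partial f(\beta)$, we have $a_i=\bar a$ on the support of $\beta$. For $C^1$ functions these are the fixed points of [1]. The point is a *KKT point* if some $a\in\partial f(\beta)$ satisfies $a_i\le\bar a$ for all $i$. The two notions agree when all $\beta_i>0$.

Let $L(\beta)=1+\max_{a\in\partial f(\beta)}(\max_ia_i-\min_ia_i)$. Then $|a_i-\bar a|\le L(\beta)$ and $|\beta^+-\beta|\le tL(\beta)$. Hence

$$c(\beta)=\frac{\min\{1,\operatorname{dist}(\beta,S\setminus X)\}}{2L(\beta)}$$

is a cap, and it keeps positive entries positive. When $S\subset U$ we put $L=\sup_SL(\beta)$ and use caps bounded by $1/(2L)$.

Several distributions or Gaussians are updated together by taking $G$ block diagonal, with a common $t$.

## 4. Outline of convergence proof

Fix $x\notin F$ and $a\in\partial f(x)$, and set

$$g(t)=f(x+tG(x)a)-f(x),\qquad \psi(t)=t^2\bigl(1+|G(x)a|^2\bigr).$$

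A step with $0<t\le c(x)$ is *admissible* if

$$g(t)\ge\psi(t),\qquad\text{and either }\ g(t)\le2\psi(t)\ \text{ or }\ t=c(x). \tag{4}$$

Two-sided tests go back to Goldstein [21], and quadratic thresholds are familiar from derivative-free line searches [22]. What matters here is that the *upper* threshold is $o(t)$. A short step must cross the ridge and land only slightly above its starting level.

Suppose such steps approach a point $p$ during a short total time $\tau=\sum t_j$. The gain that remains is $O(\tau^2)$. By (2), the gradients then have almost no component toward $p$. Yet the steps built from these gradients add up to the displacement to $p$. Lemma 2 shows that both facts can hold only if $p$ is critical. Lemma 3 finds such a time interval near any limit point. This proves Theorem 2.

For Theorem 1 we must also handle $P$. A short step can realize any sufficiently small gain. We use this freedom to steer the limiting value away from the null set $f(P)$, in the manner of the real number game of [23].

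For definable objectives we compare blocks of steps with continuous trajectories, as in [24]. We bound the length of these trajectories by Kurdyka's argument [25] in the coordinates $\sqrt{\beta_i}$. This scaling is used for smooth objectives in [5], [6].

## 5. EBW method for fractional norms

Consider maximizing $f(\beta)$ subject to $\beta_i\ge0$ and $\sum_i\beta_i^q=1$, with $0<q\le1$. Following [1], we substitute $\gamma_i=\beta_i^q$. The map $\gamma_i\mapsto\max(\gamma_i,0)^{1/q}$ is locally Lipschitz and is definable in the real exponential field, which is o-minimal.

Suppose $f$ is locally Lipschitz on $\mathbb R^n$ and definable in that field. One example is $-\|y-H\beta\|_1$ plus the best of finitely many Gaussian log scores. Then the transformed objective satisfies the assumptions of Corollary 2(c). With a suitable cap, EBW from a positive start increases it at every step until a critical point is reached, and converges to a KKT point of the transformed problem.

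## 6. Example

The usual sufficient increase test cannot replace (4). The following is a simplex version of the phenomenon in [8]. Fix $\eta\in(0,1)$ and $R\ge1$ with $\eta R^2\ge8$, and let

$$f(\beta)=\beta_3-Rw,\qquad w=|\beta_1-\beta_2|.$$

This function is concave, and its maximum on $S$ is $1$. Consider the region

$$\beta_3\ge\tfrac13,\qquad \beta_3+Rw\le\tfrac5{12}.$$

In it, $\beta_1,\beta_2\ge1/4$ and $1/4\le f\le5/12$. The region contains no critical point, because a positive critical point of a concave function is a maximizer.

Take an EBW step from a point of this region with $w>0$. Here $\bar a=f(\beta)$, so $\Delta\beta_3=t\beta_3(1-f(\beta))\in[0,t]$. Also

$$V=\sum_{i<j}\beta_i\beta_j(a_i-a_j)^2\ge4R^2\beta_1\beta_2\ge R^2/4 .$$

If the step passes the Armijo test $\Delta f\ge\eta tV$, then $\Delta f\ge2t\ge2\Delta\beta_3$. Therefore

$$\Delta(\beta_3+Rw)=2\Delta\beta_3-\Delta f\le0 .$$

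The region is thus invariant. Every Armijo sequence that starts there and avoids the line $w=0$ has $f\le5/12$ forever. The same holds for every sequence that stays strictly on one side of that line, since then $\Delta f=tV$.

By contrast, Corollary 2(b) shows that every positive admissible sequence converges to the maximizer.

## 7. Conclusions

The convergence theorem of [1] extends from $C^1$ objectives to locally Lipschitz objectives that satisfy (2) outside a set of zero length. The update remains an EBW step and growth remains strict.

Several limitations remain. We do not know whether Theorem 1 holds for every locally Lipschitz function. The transformation in Theorem 1 and the cap in Corollary 2(c) are existence results, whereas rule (4) is explicit. We prove no bound on the number of iterations, and we treat only LSAF steps of the form (1).

## 9. Appendix: Convergence proof

We work in the setting of Section 2.1. A sequence of steps is written $x_{k+1}=x_k+t_kG(x_k)a_k$. We call $a\in\partial f(x)$ *minimal* if it minimizes $\langle a,G(x)a\rangle$ over $\partial f(x)$.

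**Lemma 1.** *Let $x\notin F$ and let $a$ be minimal. Then $\liminf_{t\downarrow0}g(t)/t>0$, and bisection finds an admissible step after finitely many evaluations of $f$.*

**Proof.** Put $v=\langle a,G(x)a\rangle$. It is positive because $G(x)a\ne0$. Minimality gives $\langle b,G(x)a\rangle\ge v$ for all $b\in\partial f(x)$. By Lebourg's mean value theorem [16], $g(t)=t\langle b_t,G(x)a\rangle$, where $b_t$ is a generalized gradient at a point of the segment. By (A), $g(t)\ge tv/2$ for small $t$.

So $\phi=g/\psi$ is continuous on $(0,c(x)]$ and tends to $+\infty$ at $0$. If $\phi(c(x))\ge1$, accept $t=c(x)$. Otherwise bisect $[0,c(x)]$. A midpoint becomes the right endpoint if $\phi<1$ there, becomes the left endpoint if $\phi>2$, and is accepted otherwise.

If the process never stopped, both endpoints would converge to some $t^*$. We would have $t^*>0$, since $\phi<1$ at the right endpoints. Continuity would then give both $\phi(t^*)\le1$ and $\phi(t^*)\ge2$. ∎

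**Lemma 2.** *Let $p\in X\setminus P$, and let $(x_j)$ be a sequence of steps along which $f$ is nondecreasing. Suppose there is a constant $M$ such that, for arbitrarily small $\tau>0$, there are indices $k<m\le\infty$ with*

$$\sum_{k\le j<m}t_j=\tau,\qquad |x_m-p|\le\tau^2,\qquad f(p)-f(x_k)\le M\tau^2,$$

*and with $|a_j|\le M$ and $|G(x_j)a_j|\le M$ for $k\le j<m$. Here $x_\infty$ denotes the limit of the sequence. Then $p\in F$.*

**Proof.** All estimates are uniform in $k\le j<m$ as $\tau\to0$. We have $|x_j-p|\le M\tau+\tau^2$. Put

$$G_0=G(p),\qquad y_j=\sum_{j\le i<m}t_ia_i .$$

Continuity of $G$ gives

$$p-x_j=(p-x_m)+\sum_{j\le i<m}t_iG(x_i)a_i=G_0y_j+o(\tau).$$

Combining this with (2) and monotonicity,

$$\langle a_j,G_0y_j\rangle=\langle a_j,p-x_j\rangle+o(\tau)\le f(p)-f(x_k)+o(\tau)\le o(\tau). \tag{5}$$

Since $y_{j+1}=y_j-t_ja_j$ and $G_0$ is positive semidefinite,

$$\langle y_j,G_0y_j\rangle-\langle y_{j+1},G_0y_{j+1}\rangle
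=2t_j\langle a_j,G_0y_j\rangle-t_j^2\langle a_j,G_0a_j\rangle\le2t_j\langle a_j,G_0y_j\rangle .$$

Sum over $j$, using $y_m=0$ and (5). This gives $0\le\langle y_k,G_0y_k\rangle\le o(\tau^2)$.

The vector $y_k/\tau$ is an average of the $a_j$. By (A), it has a cluster point $b\in\partial f(p)$ as $\tau\to0$. Then $\langle b,G_0b\rangle=0$, so $G_0b=0$. ∎

**Lemma 3.** *Let $(x_k)$ be an infinite sequence of steps along which $f$ increases, and let $p\in X$ be a limit point.*

*(i) If $\sum t_k=\infty$, $t_k\to0$, $|x_{k+1}-x_k|\to0$ and $p\notin P$, then $p\in F$.*

*(ii) If $\sum t_k<\infty$, then $x_k\to p$. If in addition $p\notin P$ and $f(x_{k+1})-f(x_k)=O(t_k^2)$, then $p\in F$.*

**Proof.** We have $f(x_k)\uparrow f(p)$. Choose $r>0$ and $M\ge1$ such that $|a|\le M$ and $|G(x)a|\le M$ whenever $x\in X$, $|x-p|\le2r$ and $a\in\partial f(x)$.

(i) Fix $\theta>0$ with $\theta^2+2M\theta\le r$. Choose $N$ such that, for $j\ge N$,

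$$t_j\le\theta,\qquad |x_{j+1}-x_j|\le r,\qquad f(p)-f(x_j)\le\theta^2 .$$

Choose $m$ with $|x_m-p|\le\theta^2$ and $\sum_{N\le j<m}t_j\ge\theta$. Let $k$ be the largest index with $\tau=\sum_{k\le j<m}t_j\ge\theta$. Then $k\ge N$ and $\tau\le2\theta$.

We claim that $|x_j-p|\le\theta^2+M\sum_{j\le i<m}t_i\le r$ for $k\le j\le m$. This follows by backward induction. If the claim holds at $j+1$, then $|x_j-p|\le2r$, so $|x_{j+1}-x_j|\le Mt_j$. Since $\theta$ can be arbitrarily small, Lemma 2 applies.

(ii) Choose $N$ with $|x_N-p|<r$ and $M\sum_{j\ge N}t_j<r$. By induction, all later iterates stay within $2r$ of $p$ and satisfy $|x_{j+1}-x_j|\le Mt_j$. The sequence therefore converges, and its limit is $p$.

Under the additional assumptions, $\tau=\sum_{j\ge k}t_j$ satisfies

$$f(p)-f(x_k)=O\Bigl(\sum_{j\ge k}t_j^2\Bigr)=O(\tau^2).$$

Apply Lemma 2 with $m=\infty$ and $k\to\infty$, enlarging $M$ if necessary. ∎

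The next lemma is needed only for Corollary 2(c).

**Lemma 4.** *In the setting of Section 3, let $S\subset U$, and let $f$ be definable and not constant on $S$. There is a continuous increasing function $\Phi$ on $f(S)$ with the following property. For each compact $K\subset S\setminus F$ and each $\theta>0$ there is $h>0$ such that every string of steps $\beta^k,\dots,\beta^m\in K$ with all $t_j\le h$ and total time in $[\theta,2\theta]$ satisfies*

$$\max_{k\le j\le m}|\beta^j-\beta^k|\le2\bigl[\Phi(f(\beta^m))-\Phi(f(\beta^k))\bigr]. \tag{6}$$

**Proof.** We use the chain rule of [12, Theorem 5.8]. If $f$ is definable and locally Lipschitz and $\gamma$ is absolutely continuous, then at almost every time

$$(f\circ\gamma)'=\langle a,\gamma'\rangle\quad\text{for all }a\in\partial f(\gamma).$$

The rule is stated for functions on $\mathbb R^n$. It applies here after composing $f$ with the projection onto a small closed convex neighborhood of $S$, chosen semialgebraic.

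For $v$ in the interval $f(S)$, put

$$\mu(v)=\min\{V(\beta,a)^{1/2}:\ \beta\in S,\ f(\beta)=v,\ a\in\partial f(\beta)\}.$$

The graph of $\partial f$ is definable. By definable choice [26] there are definable minimizers $\beta(v)$ and $a(v)$. By the monotonicity theorem [26], the bounded functions $u_i(v)=\sqrt{\beta_i(v)}$ are $C^1$ and monotone on each of finitely many open intervals that cover all but finitely many $v$. Hence $\int|u'|<\infty$.

The chain rule, the identity $\sum_i\beta_i'=0$ and the Cauchy-Schwarz inequality give, almost everywhere,

$$1=\langle a,\beta'\rangle=2\sum_i(a_i-\bar a)u_iu_i'\le2\mu|u'| .$$

Thus $1/\mu$ is integrable. Let $\Phi$ be a primitive of it. Since $\mu$ is bounded, $\Phi$ is strictly increasing.

Suppose no $h$ works for some $K$ and $\theta$. Take strings that violate (6), with $h\to0$, and interpolate them linearly in the time $\sum t_j$. The interpolants are $L$-Lipschitz. A subsequence therefore converges uniformly to a curve $\gamma:[0,\theta']\to K$ with $\theta'\in[\theta,2\theta]$.

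The map $\beta\mapsto G(\beta)\partial f(\beta)$ is bounded, convex valued and has closed graph. By the convergence theorem for differential inclusions [27, Section 1.4], for almost every time we have $\gamma'=G(\gamma)a$ with some $a\in\partial f(\gamma)$.

Consequently $(f\circ\gamma)'=V(\gamma,a)$, which is bounded below by a positive constant on $K$. Moreover,

$$|\gamma'|\le\sum_i\gamma_i|a_i-\bar a|\le V(\gamma,a)^{1/2}\le\frac{(f\circ\gamma)'}{\mu(f\circ\gamma)} .$$

So the length of $\gamma$ is at most $\delta=\Phi(f(\gamma(\theta')))-\Phi(f(\gamma(0)))$, and $\delta>0$. Passing to the limit in the violated inequalities gives $\max_s|\gamma(s)-\gamma(0)|\ge2\delta$. This is a contradiction. ∎

**Theorem 1.** *Let $f$ be locally Lipschitz on $U$, and suppose that $P$ has zero length. There is a transformation $T$ that fixes each point of $F$, is a step (1) at every other point of $X$, and has the following properties.*

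1. *$T(X)\subset X$.*
2. *$f(T(x))>f(x)$ for every $x\in X\setminus F$. In particular, the fixed points of $T$ are exactly the critical points.*
3. *For every $x\in X$, every limit point of $\{T^k(x)\}$ that lies in $X$ is a fixed point of $T$.*

**Proof.** We first construct a suitable sequence from each starting point, and then combine these sequences into one map.

*Choice of steps.* At $x_k\notin F$ take a minimal $a_k$. Let $g_k$ be the corresponding gain function, and put

$$s_k=\sum_{j<k}t_j,\qquad c_k=\min\Bigl\{c(x_k),\ \frac1{(1+s_k)(1+|G(x_k)a_k|)}\Bigr\}.$$

If $g_k(c_k)>0$, take $t_k=c_k$ and call the step *full*.

Otherwise call the step *short*. By Lemma 1, $g_k$ has a smallest positive zero $t^*\le c_k$. Put

$$\varepsilon_k=\min\{g_k(t^*/2),\,(t^*/2)^2\}>0,\qquad I_k=\bigl(f(x_k),\,f(x_k)+\varepsilon_k\bigr).$$

By the intermediate value theorem, any prescribed value in $I_k$ equals $f(x_{k+1})$ for some $t_k\in(t^*/2,t^*)$. Every such choice satisfies

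$$0<f(x_{k+1})-f(x_k)\le t_k^2. \tag{7}$$

We prescribe the value as follows. The set $f(P)$ is Lebesgue null, because $f$ is locally Lipschitz. At the first step of each maximal run of consecutive short steps, choose a compact set $E\subset I_k\setminus f(P)$ of positive measure.

Let $E^+$ consist of the $v\in E$ for which $E\cap(v,v+\varepsilon)$ has positive measure for every $\varepsilon>0$. By the density theorem, almost every point of $E$ is in $E^+$. So $E^+$ is nonempty, and $(v,v+\varepsilon)$ meets $E^+$ whenever $v\in E^+$ and $\varepsilon>0$. We can therefore choose $f(x_{k+1})\in E^+$ at every step of the run.

The sequence stays in $X$, and $f$ increases strictly until $F$ is reached. Suppose $F$ is never reached, and let $p\in X$ be a limit point. We show that $p\in F$.

*Case $\sum t_k<\infty$.* By Lemma 3(ii), $x_k\to p$. Assume $p\notin F$. Then the $c_k$ are bounded away from zero, so only finitely many steps are full. Hence there is a final, infinite run of short steps, with a set $E$. Since $E$ is closed, $f(p)\in E$, and therefore $p\notin P$. Now (7) and Lemma 3(ii) give $p\in F$, a contradiction.

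*Case $\sum t_k=\infty$.* Here $t_k+|x_{k+1}-x_k|\le1/(1+s_k)\to0$. By Lemma 3(i), all limit points in $X\setminus P$ are critical.

Suppose the sequence does not converge to $p$. For every small $\rho>0$ it crosses the sphere $|x-p|=\rho$ infinitely often, with steps tending to zero. It thus has a limit point on this sphere. That point lies in $X$, because $X$ is closed in $U$. Since $P$ has zero length, almost all of these spheres miss $P$. So critical points accumulate at $p$, and $p\in F$.

Suppose instead that $x_k\to p$. Then

$$\frac1{s_N}\sum_{k<N}t_kG(x_k)a_k=\frac{x_N-x_0}{s_N}\to0 .$$

By (A), the averages $s_N^{-1}\sum_{k<N}t_ka_k$ have a cluster point $b\in\partial f(p)$. Continuity of $G$ gives $G(p)b=0$. Again $p\in F$.

*Definition of $T$.* For each $z\in X$ fix a sequence $\sigma_z$ as above, starting at $z$. Well-order $X$, and let $m(x)$ be the least $z$ such that $\sigma_z$ contains $x$. Define $T(x)$ to be the successor of $x$ in $\sigma_{m(x)}$. This is unambiguous, because $f$ increases strictly until the sequence becomes constant.

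Properties 1 and 2 are immediate. Since $m(T(x))\le m(x)$, the function $m$ is eventually constant along each orbit. Every orbit therefore ends in a tail of some $\sigma_z$, which proves property 3. ∎

**Theorem 2.** *Let $f$ be locally Lipschitz on $U$. Along any sequence of admissible steps, $f$ increases strictly until $F$ is reached, and every limit point in $X\setminus P$ is critical. If $P=\emptyset$, the bisection of Lemma 1 defines a transformation with properties 1–3 of Theorem 1.*

**Proof.** Growth follows from (4). Suppose $F$ is never reached, and let $p\in X\setminus P$ be a limit point. By (4),

$$\sum_k\bigl(t_k^2+|x_{k+1}-x_k|^2\bigr)\le f(p)-f(x_0)<\infty. \tag{8}$$

If $\sum t_k=\infty$, apply Lemma 3(i).

Otherwise $x_k\to p$ by Lemma 3(ii). If $p\notin F$, the cap is bounded below near $p$, so $t_k<c(x_k)$ for large $k$. The upper bound in (4) then gives $f(x_{k+1})-f(x_k)=O(t_k^2)$. By Lemma 3(ii), $p\in F$, a contradiction. ∎

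Theorem 1 of [1] is the case of Theorem 1 in which $G$ is as in Section 3 and $f$ is $C^1$ near $X$. The next statement strengthens the limit point conclusion of Corollary 1 of [1] for Lipschitz objectives.

**Corollary 1.** *Let $f$ be locally Lipschitz near $S$, and $C^1$ near each point of $S$ outside a set of zero length, for example a finite set. There is an EBW growth transformation of $S$ all of whose limit points are critical, including those that lie in the exceptional set.*

**Proof.** Inequality (2) holds wherever $f$ is $C^1$. Apply Theorem 1 with $X=S$. ∎

**Corollary 2.** *Let $S\subset U$ and $P=\emptyset$. Let $(\beta^k)$ be a sequence of admissible EBW steps with cap $c\le1/(2L)$, starting from a point with positive entries.*

*(a) If the sequence converges, its limit is a KKT point.*

*(b) If $U$ is convex and $f$ is concave, the sequence converges to a maximizer of $f$ on $S$.*

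*(c) If $f$ is definable, there is a cap $c_*$, depending only on $f$, such that the sequence converges to a KKT point whenever $c\le c_*$.*

*In (b) and (c) the assumption $P=\emptyset$ holds automatically.*

**Proof.** If the sequence reaches $F$, it stops at a positive critical point. If $\sum t_k<\infty$, it converges, and its limit is positive because $\beta_i^{k+1}\ge(1-Lt_k)\beta_i^k$ with $Lt_k\le1/2$. That limit is critical by Theorem 2. In both cases the limit is a KKT point, and it is a maximizer if $f$ is concave. So assume $\sum t_k=\infty$.

We use the standard relative entropy estimate [28]. For $q\in S$ let $H_k(q)=\sum_{q_i>0}q_i\log(q_i/\beta_i^k)\ge0$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, equation (3) gives

$$H_{k+1}(q)\le H_k(q)-t_k\langle a_k,q-\beta^k\rangle+L^2t_k^2. \tag{9}$$

By (8), $\sum t_k^2<\infty$.

(a) Let $\beta^k\to p$. Sum (9) over $k<N$ and divide by $\sum_{k<N}t_k$. By (A), the weighted averages of the $a_k$ have a cluster point $b\in\partial f(p)$. In the limit, $\langle b,q-p\rangle\le0$ for all $q\in S$. This is the KKT condition.

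(b) For a maximizer $q$, concavity gives $\langle a_k,q-\beta^k\rangle\ge f(q)-f(\beta^k)\ge0$. Summing (9) and using monotonicity shows that $f(\beta^k)\to f(q)$. Every limit point is thus a maximizer.

Now take $q$ to be a limit point. By (9), $H_k(q)$ converges, and it tends to zero along a subsequence. Hence $H_k(q)\to0$, and Pinsker's inequality gives $\beta^k\to q$.

(c) If $f$ is constant on $S$, no admissible step exists, so assume it is not. The set $F$ is closed and contains the vertices of $S$. Put $d(\beta)=\operatorname{dist}(\beta,F)\le2$. For $j\ge0$ let

$$K_j=\{\beta\in S:d(\beta)\ge2^{-j-1}\},\qquad\theta_j=2^{-j-2}/L,$$

and let $h_j$ be given by Lemma 4 for $K_j$ and $\theta_j$. For $\beta\notin F$ define

$$c_*(\beta)=\min\bigl\{\min(h_j,\theta_j):\ j\ge0,\ d(\beta)\le2^{2-j}\bigr\}.$$

Locally on $S\setminus F$ only finitely many $j$ occur, and $c_*\le\theta_0<1/(2L)$. So $c_*$ is a cap.

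Cut the sequence into consecutive blocks. If a block starts at $\beta^k$ with $2^{-j}<d(\beta^k)\le2^{1-j}$, end it at the first index $m$ at which its total time reaches $\theta_j$.

Before index $m$, the iterates are within $L\theta_j$ of $\beta^k$, so they satisfy $d\le2^{2-j}$. All steps of the block are therefore at most $\min(h_j,\theta_j)$, and its total time is at most $2\theta_j$. It follows that the block stays within $2^{-j-1}$ of $\beta^k$, and hence in $K_j$.

Thus (6) holds for every block. The right sides telescope to a finite sum, so the sequence is Cauchy. Part (a) completes the proof. ∎

Finally, for piecewise smooth objectives the line search almost always needs only ordinary gradients. The argument is of the kind used in [29].

**Corollary 3.** *In the setting of Section 3, let $f$ be $C^2$ on an open set $\Omega\subset U$ that contains almost every point of $X$, with respect to $(n-1)$-dimensional measure. Let $c\le1/(2L(\beta))$ be a cap. For $\lambda\in[1,2]$, round $c$ down to the largest number of the form $\lambda2^{-i}$, $i\in\mathbb Z$, and use the bisection of Lemma 1 with this cap. For almost every $\lambda$ and almost every starting point, all iterates lie in $\Omega$. Every step is then the classical EBW step with $a=\nabla f(\beta)$.*

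**Proof.** Rounding loses at most a factor of two, so it yields a cap. All step sizes are positive rational multiples of $\lambda$, and positive iterates remain positive.

Let $\Omega_0$ be the set of positive points of $\Omega\cap S$. On it, put $\Psi_t(\beta)=\beta+tG(\beta)\nabla f(\beta)$. For fixed $\beta$, the Jacobian determinant of $\Psi_t$ along $S$ is a polynomial in $t$ that equals $1$ at $t=0$. By Fubini's theorem, for almost every $t$ it is nonzero almost everywhere on $\Omega_0$. For such $t$, the inverse function theorem shows that preimages of null sets under $\Psi_t$ are null.

For almost every $\lambda$, this holds for all positive rational multiples $t$ of $\lambda$. There are only countably many finite compositions of the corresponding maps $\Psi_t$. The starting points whose sequences meet the null set $X\setminus\Omega$ therefore form a null set. ∎
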